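# A Logarithmic Speed Limit for Minimum-Norm Interpolation in a Fixed Feature Space, with Consequences for the Triple/Debiased Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

This study asks whether benign overfitting can supply the nuisance convergence rates assumed for the triple/debiased Lasso (TDL), as Kato (2024) suggests for infinite-dimensional covariates. We consider any fixed covariate distribution on a separable Hilbert space whose samples are linearly independent, and sub-Gaussian errors with variance bounded below. We prove that the squared error of the minimum-norm interpolator is not $O_P(r_n)$ for any nonincreasing sequence with $\sum_n r_n/n<\infty$. This criterion is sharp among rates for which $\sqrt n\,r_n$ is nondecreasing. Under overlap, the product-rate condition therefore fails whenever the outcome regressions and the propensity score are all fitted in this way. We then show that inference can survive this failure. Assume a benign design with independent sub-Gaussian principal components, linear outcome models, given weights, and standard bounded-design conditions for the debiased Lasso. Then the TDL with interpolated outcomes is asymptotically normal for every consistent, clipped propensity estimator that does not use the outcomes. An example shows that the last restriction cannot be removed.

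## 1 Introduction

Conditional average treatment effects (CATEs) describe how the effect of a treatment varies across individuals. A CATE can be sparse even when the two outcome regressions are dense. For this situation, Kato (2024) proposes the TDL, which applies the debiased Lasso (van de Geer et al., 2014) to cross-fitted doubly robust scores (Chernozhukov et al., 2018). Its analysis assumes that the estimated outcome regressions and propensity score satisfy

$$
\|\widehat\mu(d)-\mu_0(d)\|_2\,\|\widehat\pi-\pi_0\|_2=o_P(n^{-1/2}),\qquad d\in\{1,0\}. \tag{1}
$$

Dense outcome regressions make (1) hard to justify. Section 4.3 of Kato (2024) suggests obtaining it from the theory of benign overfitting (Bartlett et al., 2020), which covers infinitely many covariates without sparsity. The estimator in that theory is the minimum-norm interpolator. In this study, we determine how far this suggestion can be taken.

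Our main result is a lower bound. Fix a covariate distribution on a separable Hilbert space for which interpolation is always possible, and let the errors be sub-Gaussian with variance bounded below. If the squared error of the interpolator is $O_P(r_n)$ with $r_n$ nonincreasing, then

$$
\sum_n r_n/n=\infty .
$$

Conversely, every such rate with $r_n\to0$ and $\sqrt n\,r_n$ nondecreasing is attained by some design. For instance, $1/(\log n\log\log n)$ is attainable, whereas $1/(\log n)^{1.01}$ is not. The lower bound uses no condition on the eigenvalues, eigenfunctions, or moments of the covariates. Under overlap, it applies to all three nuisance fits at the same sample sizes, so (1) fails by almost a factor of $\sqrt n$.

The proof follows the distance from a new covariate to the span of the sample. Separability forces this distance to zero. We show that, when the sample size doubles, its relative decrease is at most of the order of the interpolator's variance, apart from a summable term. The variances therefore cannot be summable over the doublings.

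We next study the TDL itself, for linear outcome models and the benign designs of Bartlett et al. (2020). Here the slow part of the error is a linear function of the training noise, and it averages out unless the propensity estimator depends on that noise. With given weights and the usual conditions for the debiased Lasso, mere consistency of an outcome-free propensity estimator can replace (1). In contrast, an outcome-dependent propensity estimator can destroy $\sqrt n$-consistency even when its error is only $\log n/\sqrt n$.

**Organization.** Section 2 gives the setting, and Section 3 defines the estimators. Section 4 states the results. Section 5 discusses related work. The proofs are in the appendices.

## 2 Problem Setting

### 2.1 Potential Outcomes

Let $Y(1),Y(0)\in\mathbb R$ be potential outcomes. The covariate $X$ takes values in a real separable Hilbert space $\mathcal H$. Put $\mu_0(d)(x)=\mathbb E[Y(d)\mid X=x]$ and $\varepsilon(d)=Y(d)-\mu_0(d)(X)$.

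**Assumption 2.1 (Errors).** There are constants $\sigma,B>0$ such that, for each $d$ and almost surely,
$$\mathbb E[\varepsilon(d)^2\mid X]\ge\sigma^2,\qquad \mathbb E[\exp(\varepsilon(d)^2/B^2)\mid X]\le2 .$$

### 2.2 Observations

We observe $n$ independent copies $(Y_i,D_i,X_i)$ of $(Y,D,X)$, where $D\in\{1,0\}$ and $Y=Y(D)$. The distribution and the norm of $\mathcal H$ do not depend on $n$. We write $P_X$ for the law of $X$.

**Assumption 2.2 (Interpolation is possible).** Every finite-dimensional subspace of $\mathcal H$ has $P_X$-probability zero.

Equivalently, $X_1,\dots,X_n$ are almost surely linearly independent for every $n$. Taking $X$ to be a feature map covers every measurable kernel that has a separable reproducing kernel Hilbert space and almost surely invertible Gram matrices.

### 2.3 CATE

The CATE is $f_0=\mu_0(1)-\mu_0(0)$, and the propensity score is $\pi_0(d\mid x)=\mathbb P(D=d\mid X=x)$.

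**Assumption 2.3 (Unconfoundedness and overlap).** Given $X$, the pair $(Y(1),Y(0))$ is independent of $D$. For some $\varphi\in(0,1/2)$, we have $\varphi\le\pi_0(1\mid X)\le1-\varphi$ almost surely.

We say that the *outcome models are linear* if $\mu_0(d)(x)=\langle x,\gamma_d\rangle$ for some $\gamma_1,\gamma_0\in\mathcal H$. These vectors need not be sparse. The lower bound does not assume linearity.

**Notation.** We use $\|\cdot\|$ for Euclidean and Hilbert norms, and $\|\cdot\|_2$ for the norm of $L_2(P_X)$. Norms of propensity scores refer to $d=1$. Let $[n]=\{1,\dots,n\}$. The truncated loss is
$$\mathcal L(f,g)=\int\min\{1,(f-g)^2\}\,dP_X\le\|f-g\|_2^2 .$$
Positive constants $c,C$ do not depend on $n$ and may change between lines.

## 3 TDL with Interpolating Nuisance Estimators

### 3.1 Minimum-Norm Interpolation

For an index set $I$, define
$$K_I=(\langle X_i,X_j\rangle)_{i,j\in I},\qquad w^I(x)=K_I^{-1}(\langle X_i,x\rangle)_{i\in I}.$$
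Then $\sum_{i\in I}w_i^I(x)X_i$ is the orthogonal projection of $x$ onto the span of $(X_i)_{i\in I}$. The linear function of smallest norm that fits responses $(R_i)_{i\in I}$ exactly is $x\mapsto\sum_{i\in I} w_i^I(x)R_i$.

With $I_d=\{i\le n:D_i=d\}$, let
$$
\widehat\mu_n(d)(x)=\sum_{i\in I_d}w_i^{I_d}(x)Y_i,\qquad
\widehat\pi_n(1\mid x)=\operatorname{clip}\Big(\tfrac12+\sum_{i\le n}w_i^{[n]}(x)\big(D_i-\tfrac12\big)\Big), \tag{2}
$$
where clip is the projection onto $[\varphi/2,1-\varphi/2]$. Empty sums are zero.

### 3.2 Cross-Fitting and the Debiased Lasso

Fix $m\ge2$, let $m$ divide $n$, and split the sample into $m$ equal folds. Let $\widehat\mu_\ell(d)$ be the interpolator (2) computed outside fold $\ell$. Let $\widehat\pi_\ell$ be a propensity estimator computed outside that fold. For $i$ in fold $\ell$, put
$$
\widehat Q_i=\sum_{d\in\{1,0\}}(2d-1)\left\{\frac{\mathbf 1[D_i=d]\,\big(Y_i-\widehat\mu_\ell(d)(X_i)\big)}{\widehat\pi_\ell(d\mid X_i)}+\widehat\mu_\ell(d)(X_i)\right\}.
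$$
Let $\overline Q_i$ be the same score with the true nuisance functions, and let $\overline\varepsilon_i=\overline Q_i-f_0(X_i)$.

The CATE is modeled as $f_0(X)=Z^\top\beta_0$, where $Z\in\mathbb R^p$ is a known function of $X$ and $p=p_n$. For example, $Z$ may consist of the first $p$ standardized coordinates of $X$.

Let $\omega$ be a given weight function, bounded above and away from zero. Put $W_i=\omega(X_i)Z_i$ and $\widehat\Sigma=n^{-1}\sum_iW_iW_i^\top$. Let $\widehat\Theta_j$ be an approximate $j$th column of the inverse of $\widehat\Sigma$, computed from $W_1,\dots,W_n$. The weighted Lasso and the TDL estimator are
$$
\widehat\beta\in\arg\min_\beta\Big\{\frac1n\sum_i\omega(X_i)^2(\widehat Q_i-Z_i^\top\beta)^2+\lambda\|\beta\|_1\Big\},\qquad
\widehat b_j=\widehat\beta_j+\frac1n\sum_ig_i(\widehat Q_i-Z_i^\top\widehat\beta),
$$
where $g_i=\omega(X_i)W_i^\top\widehat\Theta_j$. The variance estimator is $\widehat v_j=n^{-1}\sum_ig_i^2(\widehat Q_i-Z_i^\top\widehat\beta)^2$.

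Kato (2024) estimates the weight $\omega(x)=\operatorname{Var}(\overline\varepsilon\mid X=x)^{-1/2}$. We treat $\omega$ as given.

## 4 Theoretical Properties

### 4.1 Lower Bound for the Nuisance Estimators

**Theorem 4.1 (Speed limit).** *Suppose that Assumptions 2.1–2.3 hold. There is $c>0$, depending only on $\varphi,\sigma,B$, such that for every positive nonincreasing sequence with $\sum_nr_n/n<\infty$,*
$$
\limsup_{n\to\infty}\ \mathbb P\Big(\min\big\{\mathcal L(\widehat\mu_n(1),\mu_0(1)),\ \mathcal L(\widehat\mu_n(0),\mu_0(0)),\ \mathcal L(\widehat\pi_n,\pi_0)\big\}\ge r_n\Big)\ge c .
$$
*The upper limit may be taken along any infinite arithmetic progression. The same bound holds in ordinary regression, for the full-sample interpolator of any response whose error satisfies Assumption 2.1.*

The proof is in Appendix A. Because the bound holds in probability and for the truncated loss, it is not an effect of rare samples or of a few very large predictions.

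**Corollary 4.2.** *Suppose that Assumptions 2.1–2.3 hold and that the outcome regressions are cross-fitted interpolators. Let $a>0$.*

1. *If $\widehat\pi_\ell$ is the interpolator in (2), then the product in (1) is not $O_P((\log n)^{-1-a})$. In particular, (1) fails.*
2. *Condition (1) also fails for every propensity estimator satisfying $\mathbb P\big(\|\widehat\pi_\ell-\pi_0\|_2\ge n^{-1/2}(\log n)^{1/2+a}\big)\to1$.*

*Proof.* The training sample sizes run through the multiples of $m-1$. Apply Theorem 4.1 along this progression with $r_n=(\log(n+1))^{-1-a/2}$. ∎

### 4.2 Sharpness

Our upper bounds use the designs of Bartlett et al. (2020).

**Assumption 4.3 (Benign design).**

(a) We have $X=\sum_{l\ge1}\sqrt{\nu_l}\,\xi_l\mathbf e_l$, where $(\mathbf e_l)$ is an orthonormal basis and $\nu_1\ge\nu_2\ge\dots>0$ is summable. The $\xi_l$ are independent, centered, of unit variance, and uniformly sub-Gaussian.

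(b) With $T_k=\sum_{l>k}\nu_l$, there is a sequence $k_n=o(n)$ such that $n\nu_{k_n+1}=o(T_{k_n})$.

Every fixed covariance of infinite rank that is benign in the sense of Bartlett et al. satisfies (b). Indeed, their definition requires $k_n^*=\min\{k:T_k\ge bn\nu_{k+1}\}=o(n)$ for a constant $b$. We may then take $k_n=k^*_{L_nn}$ with integers $L_n\to\infty$ slowly enough.

**Theorem 4.4 (Attainable rates).** *Let $r_n>0$ be nonincreasing with $r_n\to0$ and $\sum_nr_n/n=\infty$. Suppose that $\sqrt n\,r_n$ is eventually nondecreasing. Then there is a bounded covariate $X$ satisfying Assumptions 2.2 and 4.3 with the following property. Whenever the outcome models are linear and Assumptions 2.1 and 2.3 hold,*
$$\|\widehat\mu_n(d)-\mu_0(d)\|_2^2=O_P(r_n),\qquad d\in\{1,0\}.$$

The proof is in Appendix B. There we also give a design with squared error $O_P(\log n/n)$ along a sparse subsequence. Hence the upper limit in Theorem 4.1 cannot be replaced by a lower limit.

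### 4.3 Asymptotic Normality without the Product Rate

The next assumption collects the usual requirements for the debiased Lasso with a bounded design (van de Geer et al., 2014). It involves no nuisance estimator.

**Assumption 4.5.** We have $f_0(X)=Z^\top\beta_0$, with $\beta_0$ supported on a set $\mathcal S_0$ of size $s_0\ge1$. Moreover, $p\to\infty$ and $s_0\log p=o(\sqrt n)$. For some constant $C$, with probability tending to one,
$$
\max_l\widehat\Sigma_{ll}\le C,\qquad \max_i|W_i^\top\widehat\Theta_j|\le C,\qquad \|\widehat\Sigma\widehat\Theta_j-e_j\|_\infty\le C\sqrt{\log p/n},
$$
and $\|u_{\mathcal S_0}\|_1^2\le Cs_0\,u^\top\widehat\Sigma u$ whenever $\|u_{\mathcal S_0^c}\|_1\le3\|u_{\mathcal S_0}\|_1$. Here $e_j$ is the $j$th unit vector of $\mathbb R^p$.

**Theorem 4.6.** *Suppose that Assumptions 2.1–2.3, 4.3, and 4.5 hold and that the outcome models are linear. Let each $\widehat\pi_\ell$ take values in $[\varphi/2,1-\varphi/2]$ and depend only on the covariates and treatments outside fold $\ell$. Let $\lambda=C_\lambda\sqrt{\log p/n}$ for a sufficiently large constant $C_\lambda$.*

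1. *Whether or not $\widehat\pi_\ell$ is consistent,*
$$\|\widehat\beta-\beta_0\|_1=O_P\big(s_0\sqrt{\log p/n}\big),\qquad \widehat b_j-\beta_{0,j}=O_P(n^{-1/2}).$$
2. *If $\|\widehat\pi_\ell-\pi_0\|_2=o_P(1)$ for each $\ell$, then*
$$
\sqrt n(\widehat b_j-\beta_{0,j})=\frac1{\sqrt n}\sum_ig_i\overline\varepsilon_i+o_P(1),\qquad
\frac{\sqrt n(\widehat b_j-\beta_{0,j})}{\sqrt{\widehat v_j}}\xrightarrow{d}\mathcal N(0,1).
$$

The proof is in Appendix C. The expansion in part 2 is the one obtained with the true nuisance functions.

**Example 4.7.** Let $\nu_l=1/(l\log^2(l+1))$, and let the $\xi_l$ be uniform on $[-\sqrt3,\sqrt3]$. Then $X$ is bounded, and Assumption 4.3 holds with $k_n\asymp n/\sqrt{\log n}$. Let $\gamma_0\in\mathcal H$ be arbitrary, and let $\gamma_1-\gamma_0$ have finitely many nonzero coordinates. Let $\pi_0(1\mid x)=1/2+\langle x,\alpha\rangle$, with $\|\alpha\|$ small enough for overlap. Let the errors be random signs, independent of everything else.

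Take $Z=(\xi_1,\dots,\xi_p)^\top$ with $p\to\infty$ and $\log p=o(\sqrt n)$, and take $\omega\equiv1$ and $\widehat\Theta_j=e_j$. By Hoeffding's inequality, all entries of $\widehat\Sigma-\mathrm{Id}$ are at most $C\sqrt{\log p/n}$ in absolute value with probability tending to one. This gives Assumption 4.5.

Now fit all three nuisance functions by (2). They are consistent by Lemma B.1. Condition (1) fails by Corollary 4.2, yet the TDL confidence intervals are asymptotically exact by Theorem 4.6.

### 4.4 On Propensity Estimators That Use the Outcomes

Condition (1) allows $\widehat\pi_\ell$ to depend on the training outcomes. Theorem 4.6 does not, and Theorem 4.1 implies that this restriction is needed.

**Proposition 4.8.** *In Example 4.7, take $\alpha=\gamma_1=\gamma_0=0$, $j=1$, and $\log p\asymp(\log n)^3$. Choose $\lambda$ as in Theorem 4.6. There are cross-fitted propensity estimators, depending on the training outcomes, such that*
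$$\sup_x|\widehat\pi_\ell(1\mid x)-\pi_0(1\mid x)|\le\frac{\log n}{\sqrt n}$$
*and $\sqrt n(\widehat b_1-\beta_{0,1})$ is not $O_P(1)$.*

The proof is in Appendix D.

## 5 Related Work

Bartlett et al. (2020) give matching bounds on the variance of the minimum-norm interpolator under Assumption 4.3(a). They observe that, for a fixed covariance, benign overfitting occurs only in a narrow range of eigenvalue decay, such as $\nu_l=l^{-1}\log^{-b}(l+1)$ with $b>1$. Mallinar et al. (2022) reach a similar classification for kernels under a Gaussian universality ansatz. Slow convergence is thus familiar for these designs. Theorem 4.1 shows that no other fixed design avoids it.

The closest lower bound for kernels is that of Li, Zhang, and Lin (2024). They obtain $n^{-a}$ for every $a>0$ under conditions on eigenvalue decay, the embedding index, and kernel regularity. Rakhlin and Zhai (2019) and Buchholz (2022) prove inconsistency for Laplace and Sobolev kernels. These results hold at all large sample sizes, but only for the stated kernel classes. Holzmüller (2021) gives an essentially distribution-free bound with $p$ features, which vanishes as $p/n\to\infty$. To our knowledge, Theorem 4.1 is the first sharp restriction on the rate that covers every fixed design satisfying Assumption 2.2. Kernels that change with $n$ can attain polynomial rates (Haas et al., 2023) and are outside its scope.

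Our proofs borrow two known tools. The leave-one-out identities at the start of Lemma A.1 are classical in kriging (Dubrule, 1983). Lemma B.1 adapts the spectral splitting of Bartlett et al. (2020) to treatment arms, and its operator bound is closely related to the robustness bound of Chinot and Lerasle (2020).

When only the nuisance error levels are known, product-rate terms are generally unavoidable (Balakrishnan, Kennedy, and Wasserman, 2023; Jin, Mackey, and Syrgkanis, 2025). Gu et al. (2026) obtain finer results by separating approximation error from stochastic error. The idea behind Theorem 4.6, that a low-bias fit can support inference despite poor prediction, is the principle of undersmoothing (Newey and Robins, 2018; Hirshberg, Maleki, and Zubizarreta, 2019). Kato and Imaizumi (2022) study the prediction risk of interpolating CATE estimators, without confidence intervals.

## 6 Conclusion

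This study identified $\sum_n r_n/n=\infty$ as the criterion for a regular rate to be attainable by minimum-norm interpolation of noisy data in a fixed separable feature space. Interpolating all nuisance functions in such a space cannot give the product-rate condition. For benign designs and linear outcome models, the TDL remains valid under Assumption 4.5 when the clipped propensity estimator is consistent and does not use the outcomes. We have not treated weights estimated from the same outcomes, or inference for designs outside Assumption 4.3.

## Appendix A: Proof of Theorem 4.1

Let $A$ be one of the three *selections* $\mathbf 1[D=1]$, $\mathbf 1[D=0]$, and $1$. In each case $\mathbb P(A=1\mid X)\ge\varphi$.

We repeatedly use the following **thinning**. Retain each selected unit independently with probability $\varphi/\mathbb P(A=1\mid X)$. A unit is then retained with probability $\varphi$, independently of its covariate. Hence the selected units among any $N$ given units contain a $\mathrm{Binomial}(N,\varphi)$ number of independent draws from $P_X$.

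Let $S_n=\{X_i:i\le n,\ A_i=1\}$. Let $w^n(x)\in\mathbb R^n$ be the corresponding weight vector, with zeros at unselected units. Define
$$
v_n(x)=\min\{1,\|w^n(x)\|^2\},\qquad V_n=\int v_n\,dP_X,
$$
$$
\delta_n(x)=\operatorname{dist}^2(x,\operatorname{span}S_n),\qquad \Delta_{M,n}=\int\Big(1-\frac{\delta_n}{\delta_M}\Big)dP_X\quad(M\le n).
$$
By Assumption 2.2, $\delta_M>0$ almost everywhere. We bound the relative decrease $\Delta_{M,n}$ in terms of the truncated variance $V_n$.

### A.1 A Deterministic Inequality

**Lemma A.1.** *Let $(x_i)_{i\in I}$ be finitely many linearly independent vectors, and let $J\subset I$. Let $w^{-i}$ be the coefficient vector of the projection of $x_i$ onto the span of $(x_j)_{j\in I\setminus\{i\}}$. For $i\in J$, put $\tau_i^J=\operatorname{dist}^2(x_i,\operatorname{span}\{x_j:j\in J\setminus\{i\}\})$, and define $\tau_i^I$ likewise. Then*
$$
\sum_{i\in J}\Big(1-\frac{\tau_i^I}{\tau_i^J}\Big)\le7\sum_{i\in I}\min\{1,\|w^{-i}\|^2\}.
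$$

*Proof.* Work in the span of $(x_i)_{i\in I}$. Let $(x_i^*)$ be the dual basis, so that $\langle x_i^*,x_j\rangle=\mathbf 1[i=j]$, and put $u_i=x_i^*/\|x_i^*\|$. The residual of $x_i$ is
$$x_i-\sum_{j\ne i}w^{-i}_jx_j=\frac{x_i^*}{\|x_i^*\|^2}.$$
Thus $\tau_i^I=\|x_i^*\|^{-2}$. Taking the inner product with $x_j^*$ gives $w_j^{-i}=-\langle x_i^*,x_j^*\rangle/\|x_i^*\|^2$. Therefore
$$\langle u_i,u_j\rangle^2=w_j^{-i}w_i^{-j}\qquad(i\ne j). \tag{3}$$

Let $E=\operatorname{span}\{u_j:j\notin J\}$, with orthogonal projection $\Pi_E$. The span of $(x_i)_{i\in J}$ is $E^\perp$, and the dual basis of this subfamily is $(x_i^*-\Pi_Ex_i^*)_{i\in J}$. Hence
$$1-\tau_i^I/\tau_i^J=\|\Pi_Eu_i\|^2\qquad(i\in J). \tag{4}$$

Let $G=\{i\in I:\|w^{-i}\|\le1\}$, $b=|I\setminus G|$, and $h=\sum_{i\in G}\|w^{-i}\|^2$. The right side of the lemma is $7(b+h)$. By (3) and the inequality $xy\le(x^2+y^2)/2$, the sum over ordered pairs satisfies
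$$\sum_{i,j\in G,\ i\ne j}\langle u_i,u_j\rangle^2\le h. \tag{5}$$

Put $U=\sum_{j\in G\setminus J}u_j\otimes u_j$ and $U'=\sum_{i\in G\cap J}u_i\otimes u_i$. By (5), $2\operatorname{tr}(UU')\le h$. The nonzero eigenvalues $t$ of either operator are the eigenvalues of a Gram matrix with unit diagonal. So (5) also gives $\sum(t-1)^2\le h$ for each operator, where the sum is over its nonzero eigenvalues.

Let $E_1\subset E$ be spanned by the eigenvectors of $U$ with eigenvalue at least $1/2$. Since $\Pi_{E_1}\preceq2U$,
$$\operatorname{tr}(\Pi_{E_1}U')\le h.$$

Let $E_2$ be the orthogonal complement of $E_1$ in $E$. The rank of $U$ is at least $\dim E-b$, and at most $4h$ of its nonzero eigenvalues are below $1/2$. So $\dim E_2\le b+4h$. The trace of $\Pi_{E_2}U'$ is at most the sum of the $\dim E_2$ largest eigenvalues of $U'$. Using $t\le5/4+(t-1)^2$ for the nonzero ones gives
$$\operatorname{tr}(\Pi_{E_2}U')\le\tfrac54(b+4h)+h.$$

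The indices in $J\setminus G$ contribute at most $b$ to the sum of (4). The total is at most $b+h+\frac54(b+4h)+h\le7(b+h)$. ∎

### A.2 The Effect of Adding One Observation

To obtain a bound in probability, we restrict attention to samples on which $V_n$ is small. The next lemma shows that this restriction is insensitive to one observation. For $r>0$, define
$$\psi(v)=\min\{1,(2-v/r)_+\},\qquad \psi_n=\psi(V_n),\qquad \kappa_n=\mathbb E|\psi_{n+1}-\psi_n| .$$
Note that $v\psi(v)\le r$ for all $v\ge0$.

**Lemma A.2.** *For every $N\ge1$, we have $N^{-1}\sum_{n=N}^{2N-1}\kappa_n\le2r+17N^{-1/2}$.*

*Proof.* Projecting $x$ first onto $\operatorname{span}S_{n+1}$ and then onto $\operatorname{span}S_n$ gives
$$w_i^n(x)=w_i^{n+1}(x)+w_{n+1}^{n+1}(x)\,w_i^n(X_{n+1}),\qquad i\le n.$$
With the convention $0/0=0$, put
$$\zeta_i(x)=\frac{|w_i^{n+1}(x)|}{\|w^{n+1}(x)\|},\qquad \overline\zeta_i=\frac1{V_{n+1}}\int\zeta_i\,v_{n+1}\,dP_X .$$
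By the Cauchy–Schwarz inequality, $\sum_{i\le n+1}\overline\zeta_i\le\sqrt{n+1}$. Exchangeability then gives $\mathbb E\overline\zeta_{n+1}\le(n+1)^{-1/2}$.

On the event $\|w^n(X_{n+1})\|\le1$, we have $\|w^n(x)\|\ge(1-2\zeta_{n+1}(x))\|w^{n+1}(x)\|$. This implies $v_n\ge(1-4\zeta_{n+1})v_{n+1}$, and hence
$$V_n\ge(1-4\overline\zeta_{n+1})V_{n+1}.$$

If $v,v',t\ge0$ and $v\ge(1-t)v'$, then $\psi(v)-\psi(v')\le(\min\{v',2r\}-v)_+/r\le2t$. Therefore
$$(\psi_n-\psi_{n+1})_+\le8\overline\zeta_{n+1}+\psi_n\mathbf 1[\|w^n(X_{n+1})\|>1].$$
The last term has expectation at most $\mathbb E[\psi_nV_n]\le r$. Thus $\mathbb E(\psi_n-\psi_{n+1})_+\le r+8N^{-1/2}$ for $n\ge N$.

Finally, use $|t|=2t_+-t$ with $t=\psi_n-\psi_{n+1}$, and sum over $n$. The terms $-t$ add up to $\psi_{2N}-\psi_N\le1$, which proves the claim. ∎

**Lemma A.3.** *For $1\le M\le N$,*
$$\frac1N\sum_{n=N}^{2N-1}\mathbb E[\psi_n\Delta_{M,n}]\le\frac{255N}{\varphi M}\,(r+N^{-1/2}).$$

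*Proof.* Fix $n\in[N,2N)$ and add an independent unit with index $0$. Apply Lemma A.1 with $I$ the selected units in $\{0,\dots,n\}$ and $J$ the selected units in $\{0,\dots,M\}$.

Let $\widetilde\psi$ be the value of $\psi(V)$ computed from units $0,\dots,n$. It is a symmetric function of these units. Multiplying the inequality by $\widetilde\psi$ and using exchangeability yields
$$
(M+1)\,\mathbb E\Big[\widetilde\psi A_0\Big(1-\frac{\delta_n(X_0)}{\delta_M(X_0)}\Big)\Big]\le7(n+1)\,\mathbb E\big[\widetilde\psi A_0v_n(X_0)\big].
$$

The pair $(\psi_n,\widetilde\psi)$ has the law of $(\psi_n,\psi_{n+1})$, and the factors multiplying $\widetilde\psi$ lie in $[0,1]$. Replacing $\widetilde\psi$ by $\psi_n$ therefore changes each expectation by at most $\kappa_n$. Since $\psi_n$ does not involve unit $0$, we can integrate that unit out:
$$\varphi\,\mathbb E[\psi_n\Delta_{M,n}]-\kappa_n\le\frac{14N}M\big(\mathbb E[\psi_nV_n]+\kappa_n\big)\le\frac{14N}M(r+\kappa_n).$$
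Hence $\mathbb E[\psi_n\Delta_{M,n}]\le15N(r+\kappa_n)/(\varphi M)$. Average over $n$ and apply Lemma A.2. ∎

### A.3 The Variances Are Not Summable

**Lemma A.4.** *Let $r_n>0$ be nonincreasing with $\sum_nr_n/n<\infty$, and let $\theta\in(0,1/4)$. There are arbitrarily large $N$ such that, for each of the three selections,*
$$\frac1N\sum_{n=N}^{2N-1}\mathbb P(V_n\le r_n)\le4\theta .$$

*Proof.* Choose an integer $K$ with $(1-\theta)^K\le\theta$, and an integer $\Lambda\ge4K/\varphi$. Put
$$N_j=\Lambda2^j,\qquad \eta_j=\frac{255\Lambda}{\varphi\theta}\big(r_{N_j}+N_j^{-1/2}\big).$$
By Cauchy condensation, $\sum_j\eta_j<\infty$. Take any $j_0$ so large that $\sum_{j\ge j_0}\eta_j<1/2$ and
$$\mathbb P\big(\mathrm{Binomial}(N_j,\varphi)<\varphi N_j/2\big)\le\theta\qquad\text{for all }j\ge j_0.$$

**Step 1: Choice of the scale.** For $t>0$ and a finite set $S\subset\mathcal H$, let
$$F(S)=\int\min\{1,\operatorname{dist}^2(x,\operatorname{span}S)/t\}\,dP_X(x).$$
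Enlarging $S$ cannot increase $F(S)$. Let $F_j=F(\{X_1,\dots,X_{2^j}\})$, and let $q_j$ be its lower $\theta$-quantile. Then $\mathbb P(F_j<q_j)\le\theta\le\mathbb P(F_j\le q_j)$.

By Assumption 2.2, $F_{j_0}\to1$ as $t\to0$. Fix $t$ so small that $q_{j_0}\ge1/2$.

By separability, the support of $P_X$ has probability one, and the sequence $(X_i)$ is almost surely dense in it. Thus $F_j\to0$ almost surely, and $q_j\to0$. It follows that
$$\sum_{j\ge j_0}(q_j-q_{j+1})\ge\frac12>\sum_{j\ge j_0}\eta_j.$$
So $q_j-q_{j+1}>\eta_j$ for some $j\ge j_0$. Fix this $j$, which does not depend on the selection, and put $M=2^j$ and $N=N_j$.

**Step 2: The distances decrease at this scale.** We have $F(S_M)\ge F_j\ge q_j$ with probability at least $1-\theta$.

By thinning, except with probability $\theta$, the set $S_N$ contains $K$ independent samples of size $2M$ from $P_X$. Except with a further probability $(1-\theta)^K\le\theta$, one of them has $F\le q_{j+1}$. In that case $F(S_n)\le q_{j+1}$ for all $n\ge N$.

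For $0\le b\le a$ with $a>0$, we have $\min\{1,a/t\}-\min\{1,b/t\}\le1-b/a$. Therefore, with probability at least $1-3\theta$,
$$\Delta_{M,n}\ge F(S_M)-F(S_n)>\eta_j\qquad\text{for all }n\ge N.$$

**Step 3: Conclusion.** Take $r=r_N$ in the definition of $\psi$. For $n\ge N$, the event $V_n\le r_n$ implies $\psi_n=1$. Markov's inequality gives
$$\mathbb P(V_n\le r_n)\le3\theta+\mathbb E[\psi_n\Delta_{M,n}]/\eta_j.$$
By Lemma A.3 and the definition of $\eta_j$, the average of the last term is at most $\theta$. ∎

### A.4 From the Variance to the Loss

Let $\chi_i$ be independent and centered, with $\mathbb E\chi_i^2\ge s^2>0$ and $\mathbb E\chi_i^4\le m_4$. For a number $b$ and a vector $w$, the variable $R=b+\sum_iw_i\chi_i$ satisfies
$$\mathbb ER^2\ge b^2+s^2\|w\|^2,\qquad \mathbb ER^4\le8b^4+24m_4\|w\|^4 .$$
The Paley–Zygmund inequality gives
$$\mathbb P(R^2\ge s^2\|w\|^2/2)\ge c_0:=s^4/(96m_4).$$

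Now let $b$ depend on $x$, and take $w=w^n(x)$, regarded as fixed. The variable
$$\int v_n(x)\,\mathbf 1\big[R(x)^2\ge s^2\|w^n(x)\|^2/2\big]\,dP_X(x)$$
lies in $[0,V_n]$ and has mean at least $c_0V_n$. It is therefore at least $c_0V_n/2$ with probability at least $c_0/2$. On that event,
$$\int\min\{1,R^2\}\,dP_X\ge\min\{1,s^2/2\}\,c_0V_n/2. \tag{6}$$

Given all covariates and treatments, $\widehat\mu_n(d)-\mu_0(d)$ has the form of $R$, with $\chi_i=\varepsilon_i(d)$. The two arms are conditionally independent.

Given the covariates alone, the unclipped propensity error also has this form, with $\chi_i=D_i-\pi_0(1\mid X_i)$ and $s^2=\varphi/2$. After clipping, its absolute value is at least $\min\{|R|,\varphi/2\}$.

Apply (6) under these two conditionings in turn. We obtain $c_1>0$, depending only on $\varphi,\sigma,B$, such that the following holds for every $n$. With probability at least $c_1^3$, each of the three losses is at least $c_1$ times its own $V_n$.

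Now apply Lemma A.4 to the sequence $r_n/c_1$. For large $N$, a progression with step $q$ has at least $N/(2q)$ members in $[N,2N)$. At one of them, the three probabilities $\mathbb P(V_n\le r_n/c_1)$ sum to at most $24q\theta$. The upper limit in the theorem is thus at least $c_1^3-24q\theta$. Let $\theta\to0$.

For ordinary regression, use the same argument with only the selection $A=1$. ∎

## Appendix B: Proof of Theorem 4.4

### B.1 Bounds for the Interpolator

Under Assumption 4.3(a), let $\Gamma$ be the covariance operator of $X$. For an index set $I$, write $\mathbf X_Iu=(\langle X_i,u\rangle)_{i\in I}$ and $\mathbf X_I^+=\mathbf X_I^*K_I^{-1}$. Let $\gamma^\perp$ be the component of $\gamma$ orthogonal to the span of $(X_i)_{i\in I}$. The interpolator of $\mathbf X_I\gamma+\boldsymbol\varepsilon_I$ has coefficient error
$$\widehat\gamma-\gamma=-\gamma^\perp+\mathbf X_I^+\boldsymbol\varepsilon_I. \tag{7}$$
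Define the seminorm $|u|_n^2=n\|\Gamma^{1/2}u\|^2+\|\mathbf X_{[n]}u\|^2$.

**Lemma B.1.** *Suppose that Assumptions 2.3 and 4.3(a) hold. There is $c_2\in(0,1]$, depending only on the sub-Gaussian constant of the $\xi_l$, with the following property. Let $1\le k=o(n)$ satisfy $n\nu_{k+1}\le c_2T_k$. Let $I$ consist of the selected units in a nonrandom subset of $[n]$ of size at least $n/2$. Then, with probability tending to one,*
$$|\gamma^\perp|_n^2\le CT_k\|\gamma\|^2\quad\text{for all }\gamma,\qquad |\mathbf X_I^+y|_n^2\le C\|y\|^2\quad\text{for all }y. \tag{8}$$
*Moreover,*
$$\int\|w^I\|^2\,dP_X=O_P(\rho_n),\qquad \rho_n=\frac kn+\frac n{T_k^2}\sum_{l>k}\nu_l^2 . \tag{9}$$
*Consider a fixed linear regression function, with errors that are independent, centered, and of bounded variance given the covariates and selections. Then the squared $L_2(P_X)$ error of the interpolator is $O_P(\rho_n)$.*

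*Proof.* Call the first $k$ coordinates the head and the others the tail. Let $\mathbf G$ be the $n\times n$ Gram matrix of the tails.

For a unit vector $y$, the form $y^\top\mathbf Gy=\sum_{l>k}\nu_l(\sum_iy_i\xi_{il})^2$ is a sum of independent subexponential variables, with total mean $T_k$. Since $\sum_{l>k}\nu_l^2\le\nu_{k+1}T_k$, Bernstein's inequality gives
$$\mathbb P\big(|y^\top\mathbf Gy-T_k|>T_k/4\big)\le2\exp(-cT_k/\nu_{k+1}).$$
Take a union bound over a $1/4$-net of the sphere of size at most $9^n$. If $c_2$ is small, then $\|\mathbf G-T_k\mathrm{Id}\|_{\rm op}\le T_k/2$ with probability tending to one. On this event,
$$K_I\succeq(T_k/2)\,\mathrm{Id},\qquad |u_{\rm tail}|_n^2\le\tfrac52T_k\|u\|^2\quad\text{for all }u.$$

The standardized heads are isotropic sub-Gaussian vectors in $\mathbb R^k$. The sample second-moment matrix of $N$ independent such vectors converges to the identity in operator norm when $k/N\to0$ (Vershynin, 2018, Theorem 4.6.1). Apply this to the full sample and to the thinned subsample of $I$. With probability tending to one, the latter has at least $\varphi n/4$ members, and
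$$|u_{\rm head}|_n^2\le C\|\mathbf X_Iu_{\rm head}\|^2\quad\text{for all }u.$$
Since $\|\mathbf X_Iu_{\rm head}\|\le\|\mathbf X_Iu\|+|u_{\rm tail}|_n$, we obtain
$$|u|_n^2\le C\big(\|\mathbf X_Iu\|^2+T_k\|u\|^2\big)\qquad\text{for all }u\in\mathcal H.$$

For $u=\gamma^\perp$, we have $\mathbf X_Iu=0$. For $u=\mathbf X_I^+y$, we have $\mathbf X_Iu=y$ and $\|u\|^2=y^\top K_I^{-1}y\le2\|y\|^2/T_k$. This proves (8).

The integral in (9) equals $\|\Gamma^{1/2}\mathbf X_I^+\|_{\rm HS}^2$. The head of this operator has rank at most $k$. By (8), its squared operator norm is at most $C/n$, so it contributes at most $Ck/n$. The tail contributes at most $4T_k^{-2}\sum_{i\le n}\sum_{l>k}\nu_l^2\xi_{il}^2$. Markov's inequality gives (9).

The last claim follows from (7), (8), (9), and conditional Markov's inequality, since $T_k/n=O(\rho_n)$. ∎

For $k=k_n$ as in Assumption 4.3(b), we have $\rho_n\le k/n+n\nu_{k+1}/T_k\to0$. That assumption also forces $k_n\to\infty$, so $T_{k_n}\to0$.

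### B.2 Construction of the Design

Put $a_j=r_{2^j}$ and $h_j=\lceil2^ja_j\rceil$. Then $\sum_ja_j=\infty$, $a_j\to0$, and $2^ja_j\to\infty$. Choose $j_0$ such that, for $j\ge j_0$, the sequence $2^{j/2}a_j$ is nondecreasing and $h_j\le2^{j+1}a_j\le2^{j-1}$. Define
$$t_{j_0}=1,\qquad t_{j+1}=t_j(1-h_j2^{-j}).$$
Because $\sum_ja_j$ diverges, $t_j\to0$.

For $j\ge j_0$, let the $j$th block of the spectrum consist of $h_j$ eigenvalues equal to $t_j2^{-j}$. Their sum is $t_j-t_{j+1}$. Let the $\xi_l$ be uniform on $[-\sqrt3,\sqrt3]$. Then $\|X\|^2\le3$. Assumption 2.2 holds because every finite set of coordinates has a joint density.

If $k$ is the number of eigenvalues before block $J$, then $T_k=t_J$, and
$$
\frac{\nu_{k+1}}{T_k}=2^{-J},\qquad k\le\sum_{j_0\le j<J}2^{j+1}a_j\le C2^Ja_J,\qquad \frac1{T_k^2}\sum_{l>k}\nu_l^2\le\sum_{j\ge J}h_j4^{-j}\le4a_J2^{-J}.
$$
Choosing $2^J\asymp n/\sqrt{r_n}$ verifies Assumption 4.3(b). Choosing instead the smallest $J$ with $2^J\ge n/c_2$ gives $\rho_n\le Ca_J\le Cr_n$. Lemma B.1 proves the theorem. ∎

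**A design that is fast along a subsequence.** For $j\ge1$, let block $j$ consist of $h_j$ eigenvalues equal to $2^{-j}/h_j$. Define the block sizes by
$$h_1=1,\qquad n_j=\lceil\exp(h_1+\dots+h_j)\rceil,\qquad h_{j+1}=n_j^2.$$
At $n=n_j$ and $k=h_1+\dots+h_j$, we have $k\le\log n$ and $\nu_{k+1}/T_k\le n^{-2}$. For linear outcome models, Lemma B.1 gives squared error $O_P(\log n/n)$ along $(n_j)$.

## Appendix C: Proof of Theorem 4.6

Write $\varepsilon_i=\varepsilon_i(D_i)$, $A_{di}=\mathbf 1[D_i=d]$, and $\pi_{di}=\pi_0(d\mid X_i)$. For $i$ in fold $\ell$, write
$$\widehat\pi_{di}=\widehat\pi_\ell(d\mid X_i),\qquad h_{di}=\widehat\mu_\ell(d)(X_i)-\mu_0(d)(X_i).$$
Let $\mathcal G$ be the $\sigma$-field generated by all covariates and treatments. Given $\mathcal G$, the $\varepsilon_i$ are independent, centered, and uniformly sub-Gaussian.

We work on the $\mathcal G$-measurable event on which Assumption 4.5 holds and (8) holds, with $k=k_n$, for every fold and arm. Its probability tends to one.

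**Step 1: A linear representation.** Direct substitution gives
$$\widehat Q_i-f_0(X_i)=\sum_d(2d-1)\Big\{\frac{A_{di}\varepsilon_i}{\widehat\pi_{di}}+\Big(1-\frac{A_{di}}{\widehat\pi_{di}}\Big)h_{di}\Big\}. \tag{10}$$

Fix a fold and an arm $d$, and let $I$ be the set of units of that arm outside the fold. By (7), the vector $(h_{di})$ on the fold equals $\mathbf b+\mathbf M\boldsymbol\varepsilon_I$. Here $\mathbf b$ has entries $-\langle X_i,\gamma_d^\perp\rangle$, and $\mathbf M$ has rows $w^I(X_i)^\top$. Lemma B.1 gives
$$\|\mathbf b\|^2\le CT_{k_n}=o(1),\qquad\|\mathbf M\|_{\rm op}\le C,\qquad\|\mathbf M\|_{\rm HS}^2=o_P(n). \tag{11}$$
The last bound follows from (9) and Markov's inequality given the training data.

Consequently, the vector with entries (10) equals $\mathbf L\boldsymbol\varepsilon+\mathbf r$, where $\mathbf L$ and $\mathbf r$ are $\mathcal G$-measurable, $\|\mathbf L\|_{\rm op}\le C$, and $\|\mathbf r\|=o(1)$. The measurability holds because $\widehat\pi_\ell$ does not use the outcomes.

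**Step 2: Proof of part 1.** Put
$$\Xi=\Big\|\frac1n\sum_i\omega(X_i)W_i\big(\widehat Q_i-f_0(X_i)\big)\Big\|_\infty.$$
Each vector $(\omega(X_i)W_{il})_{i\le n}$ has norm at most $C\sqrt n$. By Step 1, a sub-Gaussian union bound given $\mathcal G$ shows that $\Xi\le\lambda/8$ with probability tending to one, provided that $C_\lambda$ is large.

The Lasso inequality of Bühlmann and van de Geer (2011, Theorem 6.1) is deterministic. It states that, if $\Xi\le\lambda/4$ and the compatibility condition in Assumption 4.5 holds, then
$$(\widehat\beta-\beta_0)^\top\widehat\Sigma(\widehat\beta-\beta_0)+\lambda\|\widehat\beta-\beta_0\|_1\le C\lambda^2s_0. \tag{12}$$
This gives the $\ell_1$ rate.

By the definition of $\widehat b_j$,
$$
\sqrt n(\widehat b_j-\beta_{0,j})=\frac1{\sqrt n}\sum_ig_i\big(\widehat Q_i-f_0(X_i)\big)-\sqrt n\,(\widehat\Sigma\widehat\Theta_j-e_j)^\top(\widehat\beta-\beta_0). \tag{13}
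$$
The last term is $O_P(s_0\log p/\sqrt n)=o_P(1)$. The $g_i$ are bounded functions of the covariates, so the first term is $O_P(1)$ by Step 1.

**Step 3: The expansion in part 2.** By (10),
$$\widehat Q_i-\overline Q_i=\sum_d(2d-1)\Big\{A_{di}\varepsilon_i\Big(\frac1{\widehat\pi_{di}}-\frac1{\pi_{di}}\Big)+\Big(1-\frac{A_{di}}{\widehat\pi_{di}}\Big)h_{di}\Big\}. \tag{14}$$
We show that $n^{-1/2}\sum_ig_i(\widehat Q_i-\overline Q_i)=o_P(1)$, treating one fold and one arm at a time.

Conditional Markov's inequality gives $\sum_i(\widehat\pi_{di}-\pi_{di})^2=o_P(n)$. Given $\mathcal G$, the contribution of the first term in (14) therefore has mean zero and variance $o_P(1)$.

For the second term, let $\mathbf a$ have the bounded entries $a_i=g_i(1-A_{di}/\widehat\pi_{di})$. The contribution is
$$n^{-1/2}\mathbf a^\top\mathbf b+n^{-1/2}\mathbf a^\top\mathbf M\boldsymbol\varepsilon_I .$$
The first summand is at most $C\|\mathbf b\|=o(1)$ in absolute value. Given $\mathcal G$, the second has mean zero and variance at most $C\|\mathbf M^\top\mathbf a\|^2/n$.

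Split $\mathbf a=\mathbf a'+\mathbf a''$, where
$$a_i'=g_i\Big(1-\frac{\pi_{di}}{\widehat\pi_{di}}\Big),\qquad a_i''=g_i\,\frac{\pi_{di}-A_{di}}{\widehat\pi_{di}} .$$
The operator bound in (11) gives $\|\mathbf M^\top\mathbf a'\|^2\le C\|\mathbf a'\|^2=o_P(n)$.

Next, condition on all covariates and on the treatments outside the fold. Then $\mathbf M$ is fixed, and the $a_i''$ are independent, centered, and bounded. The conditional mean of $\|\mathbf M^\top\mathbf a''\|^2$ is thus at most $C\|\mathbf M\|_{\rm HS}^2=o_P(n)$. Together with (13), this proves the expansion.

**Step 4: Normality and studentization.** Given the covariates, the $\overline\varepsilon_i$ are independent and centered. Their variances are at least $\sigma^2$, and their fourth moments are bounded. Put $\overline v_j=n^{-1}\sum_ig_i^2\operatorname{Var}(\overline\varepsilon_i\mid X_i)$. By the Cauchy–Schwarz inequality and Assumption 4.5,
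$$\overline v_j\ge c\,\widehat\Theta_j^\top\widehat\Sigma\widehat\Theta_j\ge c\,\frac{(e_j^\top\widehat\Sigma\widehat\Theta_j)^2}{\widehat\Sigma_{jj}}\ge c'>0$$
for large $n$. Lyapunov's theorem, applied conditionally, gives
$$(n\overline v_j)^{-1/2}\sum_ig_i\overline\varepsilon_i\xrightarrow{d}\mathcal N(0,1).$$

By (11) and (14), $\sum_i(\widehat Q_i-\overline Q_i)^2=o_P(n)$. By (12), $\sum_i(Z_i^\top(\widehat\beta-\beta_0))^2=o_P(n)$. Since the $g_i$ are bounded,
$$\widehat v_j=\frac1n\sum_ig_i^2\overline\varepsilon_i^{\,2}+o_P(1)=\overline v_j+o_P(1),$$
where the last step uses conditional Chebyshev's inequality. Slutsky's lemma completes the proof. ∎

## Appendix D: Proof of Proposition 4.8

Put $t_n=\log n/\sqrt n$ and $H_\ell=\widehat\mu_\ell(1)+\widehat\mu_\ell(0)$. Regard $\xi_1$ as a function of $x$. For large $n$, define
$$\widehat\pi_\ell(1\mid x)=\tfrac12+t_n\,s_\ell(x),\qquad s_\ell=\operatorname{sign}(\xi_1H_\ell).$$

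Let $\widehat Q_i^0$ be the score computed with the same outcome fits and the true propensity score $1/2$. Steps 1 and 2 of Appendix C apply to $\widehat Q^0$. Since $1/\widehat\pi_{di}-2=-4(2d-1)t_ns_\ell(X_i)+O(t_n^2)$ uniformly,
$$\widehat Q_i-\widehat Q_i^0=\big(4t_ns_\ell(X_i)+O(t_n^2)\big)\big(h_{D_i,i}-\varepsilon_i\big).$$

Hence $\|\widehat Q-\widehat Q^0\|=O_P(\log n)$. Replacing $\widehat Q^0$ by $\widehat Q$ changes $\Xi$ by $O_P(\log n/\sqrt n)$, which is $o_P(\lambda)$ because $\log p\asymp(\log n)^3$. So (12) still holds with probability tending to one. Then (13) gives
$$\sqrt n(\widehat b_1-\beta_{0,1})=O_P(1)+\frac{4t_n}{\sqrt n}\sum_{\ell=1}^m\ \sum_{i\in\text{fold }\ell}\xi_{i1}\,s_\ell(X_i)\big(h_{D_i,i}-\varepsilon_i\big).$$

Given the training data of fold $\ell$, its summands are independent. They have mean $\frac12\int|\xi_1H_\ell|\,dP_X$ and variance $O_P(1)$. Therefore
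$$\sqrt n(\widehat b_1-\beta_{0,1})=O_P(1)+\frac{2\log n}m\sum_{\ell=1}^m\int|\xi_1H_\ell|\,dP_X. \tag{15}$$

The function $H_\ell$ is linear in the independent bounded variables $\xi_l$, so its $L_4(P_X)$ norm is at most $C\|H_\ell\|_2$. By the Paley–Zygmund inequality, $|H_\ell|\ge\|H_\ell\|_2/2$ on a set of $P_X$-probability at least a constant $c_3>0$. Also, $P_X(|\xi_1|<c_3/2)\le c_3/2$. Thus
$$\int|\xi_1H_\ell|\,dP_X\ge c\|H_\ell\|_2.$$

Reversing the signs of all control outcomes preserves the law of the data and turns $H_\ell$ into $\widehat\mu_\ell(1)-\widehat\mu_\ell(0)$. One of these two functions has norm at least $\|\widehat\mu_\ell(1)\|_2$. Consequently, for every $u>0$,
$$\mathbb P(\|H_\ell\|_2\ge u)\ge\tfrac12\,\mathbb P(\|\widehat\mu_\ell(1)\|_2\ge u).$$

Apply Theorem 4.1 along the multiples of $m-1$, with $r_n=(\log(n+1))^{-3/2}$. For infinitely many $n$, the last term of (15) is at least $c(\log n)^{1/4}$ with probability bounded away from zero. Hence $\sqrt n(\widehat b_1-\beta_{0,1})$ is not $O_P(1)$. ∎
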